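# Learning with rank-dependent feedback under potentially heavy tails: minimax rates beyond concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with a convex loss when performance is measured by a distortion risk with a non-concave weighting function, as in cumulative prospect theory, and when losses and gradients have only $p>1$ finite moments. The objective is then non-convex, and uniform convergence is unavailable. We determine the dimension-free minimax excess risk for each weighting function separately, up to logarithmic factors. It is an explicit supremum over three probability levels, and one procedure attains it without knowing $p$. Beyond an integrability condition, the only weighting functions excluded are those that are concave on both sides of a single point, so all differentiable non-concave ones are covered. For Tversky–Kahneman weights with exponent $s$, the sample complexity is $\varepsilon^{-2-1/(s-1/p)}$ up to logarithms. For Lipschitz losses with finite variance, and non-concave weights whose slope is bounded above and below, the rate is exactly $n^{-1/3}$.

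## 1 Introduction

A learning task is specified by a loss $\ell(w;z)$ and by a rule that turns the random loss $\ell(w;Z)$, $Z\sim P$, into one number. Many such rules weight outcomes by their rank. Given a non-decreasing *distortion* $g:[0,1]\to[0,1]$, define

$$
\rho(X):=\int_{\mathbb R}\big[g(P\{X>t\})-I_{\{t<0\}}\big]\,dt,\qquad R(w):=\rho(\ell(w;Z)).\tag{1}
$$

The choice $g(u)=u$ gives the expected loss, and $g(u)=\min\{u/\alpha,1\}$ gives the conditional value-at-risk (CVaR).

Holland and Haress [8] showed that the CVaR of a convex Lipschitz loss with finite variance can be learned at the dimension-free rate $n^{-1/2}$. They run gradient-based sub-processes and robustly validate the results. They close by asking about criteria that imitate human judgement, such as cumulative prospect theory, and about heavy-tailed gradients. Their optimization step needs $R$ to be convex, which holds when $g$ is concave. Empirically fitted human weights are not concave [19], and neither are the weights of trimmed losses. We ask how many samples such a criterion requires, and how the answer depends on $g$ and on the tails.

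**Our contributions.** Suppose losses and gradients have $p\in(1,\infty]$ moments. Call $(a,b,c)$ *admissible* if $0\le a\le b<c\le1$ and $c-a\le1-b$. Write $m(b,c):=\min\{c,1-b\}^{1/p}$, and set

$$
\Omega_n(a,b,c):=\big(g(c)-g(b)\big)\min\left\{\frac1{m(b,c)},\ \frac{\sqrt{c-a}}{\sqrt n\,(c-b)\,(g(c)-g(a))}\right\},\tag{2}
$$

with value zero if $g(c)=g(b)$. Let $\omega_n$ be the supremum of $\Omega_n$ over admissible triples.

- We give a procedure whose excess risk is at most $\omega_n$, up to logarithms, with high probability and in every dimension (Theorem 4).
- We prove that no learner does better, up to a logarithm, whenever $g$ fails to be concave on two non-overlapping intervals (Theorem 8). The minimax excess risk $\mathfrak M_n$ therefore satisfies
$$\omega_n/\log n\ \lesssim\ \mathfrak M_n\ \lesssim\ \omega_n\log^{5/2}n.$$
- We evaluate the rate in the cases below, and remove the logarithms for regular weights when the loss is Lipschitz with finite variance (section 3).

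| Non-concave distortion | Moments | Minimax rate, up to logarithms |
|---|---|---|
| slope bounded above and below | $p>1$ | $n^{-(p-1)/(3p-2)}$ |
| Tversky–Kahneman, exponent $s$ | $p>1/s$ | $n^{-q/(2q+1)}$, $q=s-1/p$ |
| $g(u)\propto(u-\alpha)_+^s$, $1<s\le2$ | $p=\infty$ | $n^{-s/(2s+2)}$ |
| trimmed mean | $p>1$ | $n^{-1/4}$ |

In (2), $b$ is the chance that the best model suffers a large loss, $c$ is that chance for its competitors, and $a$ is that chance for an average of many models. When $g(c)-g(a)$ is small, averaging gains little, and exponentially many competitors survive as local minima. The learner must then distinguish $b$ from $c$ among all of them.

**Review of related work.** Two strands of work are close to ours. The first treats convex criteria. Dimension-free bounds for CVaR appear in [8, 13, 18], and spectral risks with unbounded losses are studied in [9]. For heavy-tailed data, Bartl and Eckstein [1] give optimal CVaR estimators, and Mulumudi et al. [15] give CVaR generalization bounds with minimax lower bounds.

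The second strand allows non-convex criteria. Bhat and Prashanth [3] estimate prospect-theoretic values of one fixed random variable. Khim et al. [11] and Leqi et al. [12] prove uniform convergence of rank-weighted and more general risks, for bounded losses and classes of bounded complexity. These are the closest learning guarantees to ours. They cannot be dimension-free here, since uniform convergence fails for convex Lipschitz losses even for the mean [7, 17]. We know of no published dimension-free minimax rate for a non-concave distortion.

Several ingredients are classical. Describing minimax rates by a modulus goes back to Donoho and Liu [6], whose modulus compares two distributions. Our upper bound uses the perceptron argument [16] and sample compression [14]. Our lower bound attaches convex bumps to codewords, as Feldman [7] does. The candidate list in Theorem 15 follows the device of running a learner on all labelings [2, 10].

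## 2 Theoretical analysis

Section 2.1 fixes the setting. We analyze a pointwise estimator in section 2.2, build a learning algorithm from it in section 2.3, and prove the lower bound in section 2.4.

### 2.1 Preliminaries

Fix $p\in(1,\infty]$, with $x^{1/\infty}:=1$. We make two assumptions throughout.

**A1.** The function $g$ is continuous and non-decreasing, with $g(0)=0$ and $g(1)=1$. If $p<\infty$, it is absolutely continuous, and $g'\in L^r$ for some $r>p/(p-1)$.

**A2.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $1$. The loss is convex in $w$, with a measurable sub-gradient $G(w;z)$. The envelope $\Lambda(z):=\sup_w\max\{|\ell(w;z)|,\|G(w;z)\|\}$ is finite, and $\|\Lambda(Z)\|_p\le1$.

Since $\rho$ is positively homogeneous, the unit scales cost no generality. Constants denoted by $C$, or hidden in $\lesssim$ and $\asymp$, depend only on $g$ and $p$.

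If $Q_X$ is the quantile function, then $\rho(X)=\int_0^1Q_X(1-u)\,dg(u)$. Put $L:=\|g'\|_{p/(p-1)}$, or $L:=1$ if $p=\infty$. Hölder's inequality and $\|Q_X-Q_Y\|_p\le\|X-Y\|_p$ give

$$
|\rho(X)-\rho(Y)|\le L\|X-Y\|_p,\qquad g(c)-g(a)\le L(c-a)^{1/p}.\tag{3}
$$

Thus $R$ attains its minimum $R^*$ at some $w^*$, and $R-R^*\le L$ on $\mathcal W$.

A learner knows $g$, $\mathcal W$ and $\ell$. It sees $n\ge2$ independent observations, may randomize, and returns a point of $\mathcal W$. Let $\mathfrak M_n$ be the infimum of all $\varepsilon$ with the following property: for every $d$, $\mathcal W$ and $\ell$, some learner achieves $R-R^*\le\varepsilon$ with probability at least $3/4$, under every $P$ satisfying A2.

The triple $(0,0,1)$ shows that $\omega_n\ge n^{-1/2}$. The upper bound uses the modulus through the next inequality.

**Lemma 1.** *For $0\le a\le b<c\le1$, write $V=\min\{c-a,1-b\}$ and $m=m(b,c)$. Then*

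$$
g(c)-g(b)\le\omega_nm+\omega_n\frac{\sqrt n\,(c-b)}{\sqrt V}\min\{Lm,\ g(c)-g(a)\}.
$$

*Proof.* The point $a'=c-V$ lies in $[a,b]$, and $(a',b,c)$ is admissible. We have $g(c)-g(a')\le g(c)-g(a)$, and also $g(c)-g(a')\le Lm$ by (3). Now rearrange $\Omega_n(a',b,c)\le\omega_n$. ∎

Let $P_n$ denote the empirical measure. Fix functions $Y'\le Y$ of $z$, allowing $Y'\equiv-\infty$. The sets $\{Y'\le t<Y\}$ and $\{Y\le t\}$, $t\in\mathbb R$, have $O(n)$ traces on $2n$ points. By the Vapnik–Chervonenkis relative deviation bounds [4, Thm. 5.1], with probability at least $1-\delta'$ all these sets $E$ satisfy

$$
|P_nE-PE|\lesssim\sqrt{x\,PE}+x,\qquad x=\log(2n/\delta')/n.\tag{4}
$$

### 2.2 Robust estimation of the criterion

Fix $\delta\in(0,1)$. Put $\lambda:=\log(2n/\delta)$ and $k:=\lceil\log_2(16/\delta)\rceil$, and assume $n>2k$.

Given values $Y(Z_1),\dots,Y(Z_n)$, replace the $k$ largest by the next largest, and the $k$ smallest by the next smallest. Let $\bar S_Y(t)$ be the fraction of the resulting values that exceed $t$. Let $\hat\rho(Y)$ be (1) evaluated with $\bar S_Y(t)$ in place of $P\{Y>t\}$. This estimate is non-decreasing in each sample value, and $|\bar S_Y(t)-P_n\{Y>t\}|\le k/n$.

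The following lemma, proved in the appendix, handles the heavy tails.

**Lemma 2 (Good envelope event).** *There are an interval $\mathcal T$ and a function $\mu\ge0$ with $\int_{\mathcal T}\mu\lesssim\lambda$, such that the following holds with probability at least $1-\delta/8$. For every $Y$ with $|Y|\le2\Lambda$, let $b(t)\le c(t)$ be the numbers $P\{Y>t\}$ and $\bar S_Y(t)$ in increasing order. Then*

$$
m(b(t),c(t))\le\mu(t)\ \text{ on }\mathcal T,\qquad\int_{\mathbb R\setminus\mathcal T}\big[g(c(t))-g(b(t))\big]dt\lesssim\frac1n.
$$

**Lemma 3 (Pointwise error).** *Fix at most $n$ functions $Y$ with $|Y|\le2\Lambda$. With probability at least $1-\delta/4$, all of them satisfy $|\hat\rho(Y)-\rho(Y)|\lesssim\omega_n\lambda^{3/2}$.*

*Proof.* Use Lemma 2, and use (4) with $\delta'=\delta/(8n)$. At a threshold with $b<c$, put $V=\min\{c,1-b\}$. Then $c-b\lesssim\sqrt{V\lambda/n}+\lambda/n$ and $c-b\le V$, so $n(c-b)^2/V\lesssim\lambda$. Lemma 1 with $a=0$ gives $g(c)-g(b)\lesssim\omega_n\sqrt\lambda\,\mu(t)$ on $\mathcal T$. Integrate over $t$. ∎

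### 2.3 A learning algorithm for general distortions

**Problems with direct minimization.** Lemma 3 does not apply to a minimizer $\hat w$ of the estimated criterion. In high dimension, $\hat w$ may encode the entire sample. The usual remedies, averaging iterates or regularizing for stability, depend on convexity of $R$.

**Learning the minimizer again.** We use the training losses of $\hat w$ as targets. Keeping all training losses below given targets is a convex problem, whatever $g$ is. It can be solved approximately using few examples, and monotonicity of $\rho$ means that falling below a target does no harm. We do this at several accuracies, and finish with a validation step in the manner of [8].

> **Algorithm 1.** Minimize, compress, and validate.
>
> **Inputs:** independent samples $\mathbf Z_n$ and $\mathbf Z_n'$, a point $w_0\in\mathcal W$, confidence level $\delta$.
>
> 1. Let $\hat w$ minimize $\hat\rho(\ell(w;\cdot))$ over $\mathcal W$, computed on $\mathbf Z_n$.
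> 2. For $j=1,\dots,\lceil\log_2n\rceil$, start at $u=w_0$. While some $i\le n$ satisfies
> $$\ell(u;Z_i)-2^{-j}\|G(u;Z_i)\|>\ell(\hat w;Z_i),$$
> take the first such $i$, and replace $u$ by the projection onto $\mathcal W$ of $u-2^{-j}G(u;Z_i)/\|G(u;Z_i)\|$. Call the final point $u_j$.
> 3. **Return** the $u_j$ with the smallest $\hat\rho(\ell(u_j;\cdot))$, computed on $\mathbf Z_n'$.

**Theorem 4.** *Under A1 and A2, with probability at least $1-\delta$, the output $u_\star$ of Algorithm 1 satisfies*

$$
R(u_\star)-R^*\le C\,\omega_n\log^{5/2}(2n/\delta).
$$

**Remark 5 (Scope).** The algorithm uses neither $p$ nor a moment bound, and we assume nothing about the density of the loss. The guarantee is statistical. Step 1 is a non-convex problem, and we do not claim polynomial running time.

For the proof, set $Y_0\equiv-\infty$ and

$$
Y_j(z):=\max_{1\le i\le j}\big[\ell(u_i;z)-2^{-i}\|G(u_i;z)\|\big],\qquad x_j:=4^j\lambda/n.
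$$

These functions increase with $j$, and $|Y_j|\le2\Lambda$ for $j\ge1$. Below, $P$ and $\rho$ act on a fresh observation, with the sample held fixed.

**Lemma 6 (Short descriptions).** *Sub-process $j$ stops after at most $4^j$ updates. For $j\ge1$,*

$$
\hat\rho(Y_j)\le\hat\rho(\ell(w^*;\cdot)),\qquad\rho(Y_j)\ge R(u_j)-L2^{-j}\ge R^*-L2^{-j}.\tag{5}
$$

*With probability at least $1-\delta/4$, for all $j\ge1$ and all $t$, the sets $E=\{Y_{j-1}\le t<Y_j\}$ and $E=\{Y_j\le t\}$ satisfy $|P_nE-PE|\lesssim\sqrt{x_jPE}+x_j$.*

*Proof.* At an update, convexity gives $\langle G,u-\hat w\rangle>2^{-j}\|G\|$. Hence $G\ne0$, and $\|u-\hat w\|^2$ falls by at least $4^{-j}$. It starts at no more than $1$, which bounds the number of updates.

On termination, $Y_j(Z_i)\le\ell(\hat w;Z_i)$ for all $i$. This gives the first part of (5). The second follows from monotonicity and (3).

The pair $(Y_{j-1},Y_j)$ is determined by the sequences of examples used in the first $j$ sub-processes. There are at most $(n+1)^{2\cdot4^j}$ choices of index sequences, each involving at most $2\cdot4^j$ indices. Fix one choice, and condition on the examples it names. Replacing those examples in $P_n$ by fresh copies changes every probability by at most $2\cdot4^j/n$, and (4) applies to the modified sample. Take $\delta'=\delta2^{-j-2}(n+1)^{-2\cdot4^j}$ and use a union bound. ∎

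The next lemma attributes the error at each threshold to one link of the chain. This is where the third probability level enters.

**Lemma 7 (One link is responsible).** *Work on the event of Lemma 6. Fix $J\ge1$ and $t$, and put $a_j=P\{Y_j>t\}$, $c=a_J$ and $b=\bar S_{Y_J}(t)$. If $b<c$, then some $1\le j\le J$ satisfies*

$$
\frac{(c-b)^2}{V_j}\lesssim J^2x_j,\qquad V_j:=\min\big\{c-\min\{a_{j-1},b\},\ 1-b\big\}.
$$

*Proof.* Let $i\ge0$ be the smallest index with $c-a_i\le1-b$. Then

$$
c-b\le\frac kn+(P-P_n)\{Y_i>t\}+\sum_{j=i+1}^J(P-P_n)\{Y_{j-1}\le t<Y_j\}.
$$

For $j>i$, the set in the sum has probability $a_j-a_{j-1}\le c-a_{j-1}\le V_j$. If $i=0$, the middle term vanishes. If $i\ge1$, then $V_i=1-b$, and $P\{Y_i\le t\}=(1-c)+(c-a_i)\le2V_i$. Lemma 6 therefore gives

$$
c-b\lesssim x_J+\sum_{j=1}^J\sqrt{x_jV_j}.
$$

If the sum dominates, choose its largest term. Otherwise choose $j=J$ and use $c-b\le V_J$. ∎

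*Proof of Theorem 4.* Work on the events of Lemmas 2 and 6 for $\mathbf Z_n$. Also apply Lemma 3 to $w^*$ on $\mathbf Z_n$, and conditionally to the $u_j$ on $\mathbf Z_n'$. The total failure probability is below $\delta$.

Write $\varepsilon=\omega_n\lambda^{3/2}$. Let $J$ be the largest integer with $2^J\varepsilon\le\nu_0$, for a small constant $\nu_0\le1$. If $J<1$, the claim follows from $R-R^*\le L$. Otherwise $1\le J\le\log_2n$, because $\omega_n\ge n^{-1/2}$.

Fix $t\in\mathcal T$, and use the notation of Lemma 7. If $b<c$, apply Lemma 1 with $a=\min\{a_{j-1},b\}$ to obtain

$$
g(c)-g(b)\le\omega_n\mu(t)+C\varepsilon2^j\min\{L\mu(t),\ g(c)-g(a)\}.
$$

For $j=1$, use the first entry of the minimum. For $j\ge2$, use

$$
g(c)-g(a)\le[g(c)-g(a_{j-1})]+[g(c)-g(b)].
$$

When $\nu_0$ is small, the last bracket can be absorbed into the left side. In both cases,

$$
g(c)-g(b)\lesssim\varepsilon\Big(\mu(t)+\sum_{j=1}^{J-1}2^j\big[g(a_J)-g(a_j)\big]\Big).
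$$

This also holds when $b\ge c$. The $j$th bracket is non-negative, and its integral over $\mathbb R$ is $\rho(Y_J)-\rho(Y_j)$. By (5), this is at most $\Delta+L2^{-j}$, where $\Delta:=(\rho(Y_J)-R^*)_+$. Integrating and using Lemma 2 yields

$$
\rho(Y_J)-\hat\rho(Y_J)\lesssim\varepsilon\,(\lambda+2^J\Delta).
$$

By (5) and Lemma 3, $\hat\rho(Y_J)\le R^*+C\varepsilon$. Thus $\Delta\le C\varepsilon\lambda+C\nu_0\Delta$, so $\Delta\lesssim\varepsilon\lambda$ for small $\nu_0$. Finally, (5) gives $R(u_J)-R^*\le\Delta+L2^{-J}\lesssim\varepsilon\lambda$. Validation adds at most $C\varepsilon$. ∎

### 2.4 Matching lower bounds

**A3.** There are two intervals with disjoint interiors, on each of which $g$ is not concave.

This fails only if $g$ is concave on both $[0,u_0]$ and $[u_0,1]$ for some $u_0$. It holds for every non-concave $g$ that is differentiable on $(0,1)$. Indeed, such a $g$ has $g'(x)<g'(z)$ for some $x<z$, and Darboux's theorem gives $y\in(x,z)$ with $g'(x)<g'(y)<g'(z)$.

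**Theorem 8.** *Under A1 and A3, for all $n\ge2$,*

$$
\omega_n/\log n\ \lesssim\ \mathfrak M_n\ \lesssim\ \omega_n\log^{5/2}n.
$$

Two boundary cases need only a two-point argument, given in the appendix.

**Lemma 9.** *For $0\le b<c\le1$,*

$$
\mathfrak M_n\gtrsim\frac{g(c)-g(b)}{m(b,c)}\min\left\{1,\frac{\sqrt{\min\{c,1-b\}}}{\sqrt n\,(c-b)}\right\}.
$$

The main case uses a code. Let $y\in(0,1)$, with $yd$ an integer. Greedy packing gives $v^1,\dots,v^N\in\{0,1\}^d$, each with $yd$ ones, such that

$$
\|v^i-v^j\|_1\ge2\zeta d\quad(i\ne j),\qquad\log N\ge\zeta d.
$$

For $y$ in a compact subset of $(0,1)$, one $\zeta\in(0,1)$ works for all large $d$. Let $\mathcal V$ be the convex hull of the code. Set $\mathcal W=\mathcal V/\sqrt d$, write $v=\sqrt d\,w$, and define

$$
h_j(v):=\Big(1-\frac{\|v-v^j\|_1}{\zeta d}\Big)_+,\qquad F_v(t):=\frac{\#\{i:v_i>t\}}d.
$$

The map $v\mapsto\|v-v^j\|_1$ is affine on $[0,1]^d$. Hence $h_j$ is convex, and it is $1/\zeta$-Lipschitz in $w$. At any $v$, at most one $h_j$ is positive.

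Non-concavity makes every codeword a sharp local minimum. The next lemma is proved in the appendix.

**Lemma 10.** *Any interval on which $g$ is not concave contains an interval $[\alpha,\beta]$ with the following property. There are constants $\nu,\zeta,d_0>0$ such that, for each $d\ge d_0$ and a suitable code as above,*

$$
\Phi(v):=\int_0^1g\big(\alpha+(\beta-\alpha)F_v(t)\big)\,dt
$$

*takes a common value $\Phi_0$ at the codewords, and $\Phi(v)-\Phi_0\ge\nu\big(1-\sum_jh_j(v)\big)$ on $\mathcal V$.*

**Lemma 11 (Hiding one good codeword).** *Fix $\kappa\in(0,1/2]$ and an interval $\mathcal I$ on which $g$ is not concave. Let $(a,b,c)$ be admissible, and put $e=c+\kappa(c-a)$. If $e\le1$ and $[a,e]$ misses the interior of $\mathcal I$, then $\mathfrak M_n\gtrsim\Omega_n(a,b,c)$. The constant may depend on $\kappa$ and $\mathcal I$.*

*Proof.* Assume $g(c)>g(b)$. Use Lemma 10 with

$$
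d=\Big\lceil C_1\Big(1+\frac{n(c-b)^2}{c-a}\Big)\Big\rceil,\qquad\tau=d^{-1/2},\qquad A=\min\Big\{\frac1{m(b,c)},\frac{\nu\tau}{g(c)-g(a)}\Big\},
$$

where $C_1$ is a large constant. By (3), $g(c)-g(a)\le Lm(b,c)$. It follows that $A(g(c)-g(b))\gtrsim\Omega_n(a,b,c)$.

*The data.* An observation is $(U,i,\xi)$. Here $U$ is uniform on $[0,1]$, and $i$ is an independent uniform coordinate. If $U\notin[a,e)$, then $\xi=0$. Otherwise $\xi_1,\dots,\xi_N$ are independent Bernoulli variables. Under $P_0$, each has mean $(c-a)/(e-a)$. Under $P_j$, the mean of $\xi_j$ is changed to $(b-a)/(e-a)$. Thus

$$
\mathrm{KL}(P_j\|P_0)\le\chi^2(P_j\|P_0)=(1+1/\kappa)\frac{(c-b)^2}{c-a}.
$$

*The loss.* Let $\ell=\ell_1+\ell_2$, where

$$
\ell_1=\tau\big(I_{\{U<\alpha\}}+I_{\{\alpha\le U<\beta\}}v_i\big),\qquad\ell_2=A\Big(I_{\{U<a\}}+\sum_l\xi_lh_l(v)\Big).
$$

This is convex in $w$, with sub-gradients of norm at most $1+(A/\zeta)I_{\{a\le U<e\}}$.

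If $c\le1-b$, note that $|\ell|\le1+AI_{\{U<e\}}$ and $e\le2c$. Otherwise subtract the constant $A+\tau$, which leaves excess risks unchanged. Then $|\ell|\le1+AI_{\{U\ge a\}}$, and $1-a\le2(1-b)$. Either way $\|\Lambda\|_p\lesssim1$, so A2 holds after dividing by a constant.

*The excess risk.* The windows $[a,e)$ and $[\alpha,\beta)$ are disjoint. So one of $\ell_1\in[0,\tau]$ and $\ell_2\in[0,A]$ can be positive only when the other is at its upper limit. Splitting the integral (1) at that limit gives $\rho(\ell_1+\ell_2)=\rho(\ell_1)+\rho(\ell_2)$. Under $P_j$, up to an additive constant,

$$
R(v)=\tau\Phi(v)+A\big(g(c)-g(a)\big)\sum_lh_l(v)-A\big(g(c)-g(b)\big)h_j(v).
$$

Since $A(g(c)-g(a))\le\nu\tau$, Lemma 10 implies

$$
R(v)-R(v^j)\ge A\big(g(c)-g(b)\big)\big(1-h_j(v)\big).
$$

A learner with excess risk below $A(g(c)-g(b))$ must have $h_j(v)>0$, and so it identifies $j$. For uniformly random $j$, Fano's inequality bounds the probability of this by

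$$
\frac{n\max_j\mathrm{KL}(P_j\|P_0)+\log2}{\log N}\le\frac14,
$$

once $C_1$ is large. ∎

*Proof of Theorem 8.* For the upper bound, split the sample and apply Theorem 4, noting that $\omega_{\lfloor n/2\rfloor}\le2\omega_n$. Small $n$ is covered by the constant.

For the lower bound, let $[\alpha_1,\beta_1]$ lie to the left of $[\alpha_2,\beta_2]$, as in A3. We may arrange that $g(\beta_1)<g(\alpha_2)$. To do so, take $x<y<z$ in the first interval with $g(y)$ strictly below the chord over $[x,z]$. Move $z$ to the leftmost point with the same value of $g$, and then slightly further left. The strict inequality persists, so we can take $\beta_1=z$. Put $\gamma=(g(\alpha_2)-g(\beta_1))/2$, and choose $\kappa\in(0,1/2]$ with $g(\alpha_2-\kappa)>g(\beta_1)+\gamma$.

We first show that $\mathfrak M_n\gtrsim\Omega_n(a,b,c)$ for admissible triples with $1-b\le1/n$ or $1-c\ge(1-b)/2$.

- If $1-b\le1/n$, the minimum in Lemma 9 equals $1$, and the claim follows.
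- If $g(c)-g(a)>\gamma$, the claim follows from Lemma 9, since $c-a\le\min\{c,1-b\}$ and $m\le1$.
- Otherwise $e\le c+(1-b)/2\le1$. If $a\ge\beta_1$, apply Lemma 11 with the first interval. If $a<\beta_1$, then $g(c)\le g(\beta_1)+\gamma$, so $e\le\alpha_2$, and we use the second interval.

Now take any admissible triple. Cut $[b,c]$ at those points $1-2^{-i}(1-b)$, $1\le i\le\lceil\log_2n\rceil$, that lie inside it. Every piece is of the kind just treated, and some piece $[b',c']$ has $g(c')-g(b')\gtrsim(g(c)-g(b))/\log n$.

Put $a'=\max\{a,c'-(1-b')\}$. Then $(a',b',c')$ is admissible, $m(b',c')\le m(b,c)$, and $g(c')-g(a')\le g(c)-g(a)$. Also,

$$
\frac{(c'-b')^2}{c'-a'}\le\max\Big\{\frac{(c-b)^2}{c-a},\frac{(c-b)^2}{1-b}\Big\}=\frac{(c-b)^2}{c-a},
$$

because both ratios decrease when $[b,c]$ shrinks. Hence $\Omega_n(a',b',c')\gtrsim\Omega_n(a,b,c)/\log n$. ∎

## 3 Analysis of specific criteria

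### 3.1 Power-law weights and prospect theory

**Corollary 12.** *Let $g$ be absolutely continuous and non-concave, with $g'(u)\asymp u^{s_0-1}(1-u)^{s_1-1}$ and $s_0,s_1>1/p$. Put $q=\min\{1,s_0-1/p,s_1-1/p\}$. Then*

$$
n^{-q/(2q+1)}\lesssim\mathfrak M_n\lesssim n^{-q/(2q+1)}\log^{5/2}n.
$$

*Proof.* Take an admissible triple, and put $V=c-a$ and $M=\min\{c,1-b\}\ge V$. Let $s=s_0$ if $c\le3/4$, and $s=s_1$ otherwise. Since $1-a\asymp1-b$, we have $g(c)-g(y)\asymp M^{s-1}(c-y)$ for $y\in\{a,b\}$. Hence

$$
\Omega_n\lesssim\min\{M^{s-1-1/p}V,(nV)^{-1/2}\}\le\min\{V^q,(nV)^{-1/2}\}\le n^{-q/(2q+1)}.
$$

Theorem 4 gives the upper bound.

For the lower bound, choose $\mathcal I=[\alpha,\beta]\subset(0,1)$ on which $g$ is not concave, and put $V=n^{-1/(2q+1)}$. For large $n$, Lemma 11 applies to $(a,a,a+V)$ for each $a\in\{0,\alpha/2,1-2V\}$. One of these triples has $\Omega_n\asymp V^q$. Small $n$ follows because $\mathfrak M_n$ is non-increasing. ∎

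The Tversky–Kahneman weights [19] are

$$
g_s(u)=\frac{u^s}{(u^s+(1-u)^s)^{1/s}}.
$$

For $1/2<s<1$, differentiation gives $g_s'(u)\asymp(u(1-u))^{s-1}$. In particular, $g_s$ is not concave. With a piecewise linear value function and loss aversion $\eta>0$, the prospect-theoretic criterion is

$$
\rho_{\rm CPT}(X)=\eta\int_0^\infty g_{s_+}(P\{X>t\})\,dt-\int_{-\infty}^0g_{s_-}(P\{X\le t\})\,dt.
$$

**Corollary 13.** *Let $s_\pm\in(1/2,1)$ and $q=\min\{s_+,s_-\}-1/p>0$. Then the bounds of Corollary 12 hold for $\rho_{\rm CPT}$.*

*Proof.* The criterion has the form (1), with $\eta g_{s_+}$ for $t\ge0$ and $\tilde g(u)=1-g_{s_-}(1-u)$ for $t<0$. It is monotone and Lipschitz on $L^p$. Apart from these two facts, the proof of Theorem 4 uses the distortion one threshold at a time. It therefore applies with the larger of the two moduli.

The hard instance for $g_{s_+}$ with $a=0$ has non-negative losses. The one for $\tilde g$ with $a=1-2V$ has non-positive losses. On each, $\rho_{\rm CPT}$ is a fixed multiple of the corresponding distortion risk, so both lower bounds carry over. ∎

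The fitted exponents in [19] are $0.61$ and $0.69$. With these values, excess risk $\varepsilon$ takes about $\varepsilon^{-3.6}$ samples when losses and gradients are bounded. It takes about $\varepsilon^{-11.1}$ when they have only finite variance.

### 3.2 Criteria that ignore the worst losses

In the preceding examples, the rate is attained with $a=b$. A flat stretch of $g$ makes all three levels matter.

**Corollary 14.** *Let $0<\alpha<1/2$. The following hold up to logarithmic factors.*

1. *If $g(u)\propto(u-\alpha)_+^s$ with $1<s\le2$, and $p=\infty$, then $\mathfrak M_n$ is of order $n^{-s/(2s+2)}$.*
2. *For the trimmed mean, where $g$ rises linearly from $0$ to $1$ on $[\alpha,1-\alpha]$, $\mathfrak M_n$ is of order $n^{-1/4}$ for every $p>1$.*

*Proof.* For the first claim, put $V=c-a$ and $y=c-\alpha$. We may assume $y>0$. Then

$$
g(c)-g(a)\asymp y^{s-1}\min\{V,y\},\qquad g(c)-g(b)\asymp y^{s-1}\min\{c-b,y\}.
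$$

If $V\le y$, then $\Omega_n\lesssim\min\{V,(nV)^{-1/2}\}\le n^{-1/3}$. Otherwise $\Omega_n\lesssim\min\{y^s,1/(\sqrt n\,y)\}\le n^{-s/(2s+2)}$. The triple $(0,\alpha,\alpha+y)$ with $y\asymp n^{-1/(2s+2)}$ attains this order. Apply Theorem 8.

For the second claim, $g(c)>g(b)$ forces $m\ge\alpha^{1/p}$. Thus

$$
\Omega_n\lesssim\min\Big\{c-b,\frac1{\sqrt n\,(c-b)}\Big\}\le n^{-1/4},
$$

and Theorem 4 applies. This $g$ does not satisfy A3, so the appendix proves the lower bound directly. ∎

### 3.3 Lipschitz losses with finite variance

For regular weights, the logarithms can be removed in the setting of [8], where gradients are bounded but losses may be heavy-tailed. The proof is in the appendix.

**Theorem 15.** *Let $g$ be absolutely continuous and non-concave, with $g'$ bounded above and away from zero. Replace the envelope condition in A2 by $\|G\|\le1$ and $\mathbf E\,\ell(w_0;Z)^2\le1$. Then the minimax excess risk is of exact order $n^{-1/3}$.*

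## 4 Future directions

Theorem 8 leaves logarithmic factors unresolved. Our proof sums the contributions of many scales, so a formula that is sharp up to constants for every $g$ may need more than three levels. Distortions with a single convex corner are also not fully classified. Theorem 4 applies to them, but we prove matching lower bounds only in the cases of section 3. Finally, the hard instances use specially constructed convex losses. It would be useful to know which common models allow faster rates, and when step 1 of Algorithm 1 can be carried out efficiently.

## A Technical appendix

*Proof of Lemma 2.* For $p=\infty$, take $\mathcal T=[-2,2]$ and $\mu=1$.

Let $p<\infty$ and $B=2n^{1/p}$. Since $P\{2\Lambda>B\}\le1/n$, the probability that more than $k$ sample points have $2\Lambda>B$ is at most $1/(k+1)!\le\delta/16$. Outside this event, the modified values of every $Y$ lie in $[-B,B]$. By (4), with probability at least $1-\delta/16$,

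$$
P_n\{2\Lambda\ge|t|\}\lesssim|t|^{-p}+\lambda/n\qquad\text{for all }t\ne0.
$$

Bounding $c(t)$ for $t>0$, and $1-b(t)$ for $t<0$, we obtain

$$
m(b(t),c(t))\le\mu(t):=\frac C{1+|t|}+C(\lambda/n)^{1/p}I_{\{|t|\le B\}}.
$$

For $|t|>B$ we have $c(t)-b(t)\le(2/|t|)^p$. By A1 and Hölder's inequality, $g(c(t))-g(b(t))\lesssim|t|^{-p(1-1/r)}$, and $p(1-1/r)>1$. Take $\mathcal T=[-2n^K,2n^K]$ for a sufficiently large constant $K$. ∎

*Proof of Lemma 9.* Let $\varphi(u)=\arcsin\sqrt u$. Integrating $2\varphi'(u)\le u^{-1/2}+(1-u)^{-1/2}$ gives

$$
\varphi(c)-\varphi(b)\le\frac{2(c-b)}{\sqrt{\min\{c,1-b\}}}.
$$

Cut $[b,c]$ into $K=\lceil10\sqrt n\,(\varphi(c)-\varphi(b))\rceil$ pieces of equal $\varphi$-length. Some piece $[b',c']$ has $g(c')-g(b')\ge(g(c)-g(b))/K$. The Bernoulli laws with means $b'$ and $c'$ have Hellinger affinity $\cos(\varphi(c')-\varphi(b'))$. Their $n$-fold products are therefore within $1/10$ in total variation.

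Let $\xi$ follow one of these two laws. On $\mathcal W=[0,1]$, set

$$
\ell(w;\xi)=\frac{w(\xi-y)}{(1+L)\,m(b,c)},\qquad y=\frac{g(b')+g(c')}2.
$$

By (3), $\|\xi-y\|_p$ is at most $(1+L)c^{1/p}$, and also at most $(1+L)(1-b)^{1/p}$. So A2 holds. The criterion is linear in $w$, with opposite slopes under the two laws, of size $\asymp(g(c')-g(b'))/m(b,c)$. Under one of the laws, any learner lands on the wrong side of $1/2$ with probability at least $0.45$. ∎

*Proof of Lemma 10.* Choose $[\alpha,\beta]$ so that $g$ lies strictly below its chord somewhere on it. Put

$$
\psi(y)=g(\alpha+(\beta-\alpha)y)-\sigma y.
$$

For $\sigma$ near $g(\beta)-g(\alpha)$, all minimizers of $\psi$ on $[0,1]$ are interior. The minimum value is concave in $\sigma$, and the minimizer is unique wherever this value is differentiable. Fix such a $\sigma$, with minimizer $y_0\in(0,1)$.

Build the code with $y$ minimizing $\psi$ over $\{0,1/d,\dots,1\}$. Then $y\to y_0$ as $d\to\infty$, so $\zeta$ can be fixed. Since $\int_0^1F_v=y$ on $\mathcal V$,

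$$
\Phi(v)-\Phi_0=\int_0^1\big[\psi(F_v(t))-\psi(y)\big]dt.
$$

The integrand is non-negative. For large $d$, it exceeds a positive constant whenever $|F_v(t)-y|\ge\zeta/4$. Writing $v=\sum_j\pi_jv^j$ as a convex combination, we also have

$$
\int_0^1|F_v-y|\ge\int_0^1(1-2t)F_v(t)\,dt=\frac1d\sum_iv_i(1-v_i)=\sum_j\pi_j\frac{\|v-v^j\|_1}{2d}.\tag{6}
$$

Suppose all $\pi_j<1/2$. Then $\|v-v^j\|_1=\sum_l\pi_l\|v^l-v^j\|_1\ge\zeta d$ for each $j$. By (6), $|F_v-y|\ge\zeta/4$ on a set of measure at least $\zeta/4$. Hence $\Phi(v)-\Phi_0\gtrsim1$.

Otherwise $v=(1-\theta)v^j+\theta v'$, where $\theta\le1/2$ and $v'$ is a mixture of the other codewords. The coordinates of $v'$ outside the support of $v^j$ sum to at least $\zeta d$. So at least $\zeta d/2$ of them are at least $\zeta/2$. It follows that $F_v(t)\ge y+\zeta/2$ for $t<\theta\zeta/2$, and thus $\Phi(v)-\Phi_0\gtrsim\theta\ge\zeta(1-h_j(v))$. ∎

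*Proof of the lower bound in Corollary 14(2).* Use a code with $y=1/2$. Put $\varepsilon=n^{-1/4}/2$ and $\kappa=\min\{\alpha,1-2\alpha\}$. With probability $\alpha-\kappa(1-\varepsilon)$, the loss is $1$. With probability $2\kappa$, a coordinate $i$ is drawn, and the loss is

$$
\tfrac12\Big(d^{-1/2}v_i+\sum_lh_l(v)\,v^l_i\Big).
$$

Otherwise the loss is $0$. Under $P_j$, coordinate $i$ has conditional probability $(1+\varepsilon(1-2v^j_i))/d$. A2 holds after dividing by a constant.

At $v^j$ the loss is positive with probability exactly $\alpha$, so $R(v^j)=0$. If $h_l(v)\ge1/2$ for some $l\ne j$, the loss is at least $1/4$ with probability at least $\alpha+4\kappa\zeta\varepsilon$. In that case $R(v)\gtrsim\varepsilon$.

If all $h_l(v)<1/2$, then (6) and $\int_0^1F_v=1/2$ give $\int_0^1(F_v-1/2)_+\ge\zeta/8$. The loss exceeds $t/(2\sqrt d)$ with probability at least $\alpha+2\kappa(1-\varepsilon)(F_v(t)-1/2)$. In that case $R(v)\gtrsim d^{-1/2}$.

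Each $P_j$ has divergence at most $\varepsilon^2$ from the law with a uniform coordinate. Take $d$ even and equal to a large constant times $\sqrt n$, up to rounding, and apply Fano's inequality. ∎

*Proof of Theorem 15.* The lower bound is Corollary 12 with $p=\infty$. For the upper bound we use two samples of size $n$. Write $X_w=\ell(w;Z)$ and $\Delta(w)=R(w)-R^*$.

*Candidates.* Given $T$ examples, run projected SGD from $w_0$ with step size $T^{-1/2}$, once for every subset of the examples, skipping those outside the subset. Average the $T$ iterates of each run. This gives a list of at most $2^T$ points.

For a fixed $w$, one run updates exactly when $\ell(w_t;Z_t)>\ell(w;Z_t)$, where $w_t$ is the iterate before seeing $Z_t$. The usual regret bound gives $\sum_t(\ell(w_t;Z_t)-\ell(w;Z_t))_+\le\sqrt T$. Taking expectations and using Jensen's inequality,

$$
\mathbf E\min_{u\in\text{list}}\mathbf E_Z(X_u-X_w)_+\le T^{-1/2}.\tag{7}
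$$

Build a list $\mathcal C$ from the first sample, with $T=4^J\asymp n^{2/3}$ and $T\le n$. With probability at least $7/8$, it contains a point $u^*$ with $\Delta(u^*)\lesssim n^{-1/3}$. Return the point $\hat u\in\mathcal C$ whose empirical loss distribution on the second sample has the smallest $\rho$. Condition on $\mathcal C$ from now on.

*Chains.* Put $\mathcal C_0=\{w_0\}$ and $\mathcal C_J=\mathcal C$. For $0<j<J$, consider the union of $T+1$ independent lists, each built from $4^j$ examples. By (7), Markov's inequality and a union bound, some realization $\mathcal C_j$ contains, for every $u\in\mathcal C$, a point $u_{(j)}$ with $\mathbf E(X_{u_{(j)}}-X_u)_+\le2^{1-j}$. Set $u_{(0)}=w_0$ and $u_{(J)}=u$. These sets are used only in the analysis, and $\log|\mathcal C_j|\lesssim4^j+\log n$.

Let $M=\min\{X_u,X_{u_{(j)}}\}$. The upper bound on $g'$ gives $\rho(M)\ge R^*-C2^{-j}$. The lower bound on $g'$ gives $\mathbf E(X_u-M)\lesssim R(u)-\rho(M)$. Therefore

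$$
\|X_u-X_{u_{(j)}}\|_1\lesssim2^{-j}+\Delta(u).\tag{8}
$$

*Validation.* Let $D_w(t)=(P_n-P)\{X_w>t\}$, with norm $\|\cdot\|$ in $L^1(\mathbb R)$. The plug-in error at $w$ is at most $C\|D_w\|$. With $S(t)=\min\{1,4/t^2\}$, we have $\mathbf E|D_w(t)|\le\min\{2S(t),\sqrt{S(t)/n}\}$. Hence $\mathbf E\|D_w\|\lesssim(\log n)/\sqrt n$.

By duality, $\|D_u-D_w\|$ is the supremum of $(P_n-P)(f(X_u)-f(X_w))$ over 1-Lipschitz $f$. These differences are bounded by $1$ and have second moment at most $\|X_u-X_w\|_1$. Talagrand's inequality in Bousquet's form [5] gives, with probability at least $1-e^{-x}$,

$$
\|D_u-D_w\|\lesssim\mathbf E\|D_u-D_w\|+\sqrt{x\|X_u-X_w\|_1/n}+x/n.
$$

Apply this to all pairs in $\mathcal C_{j-1}\times\mathcal C_j$ with $x=C(4^j+\log n)$. Bound $\|D_{w_0}\|$ by Markov's inequality, and sum along the chains using (8). With probability at least $7/8$, every $u\in\mathcal C$ satisfies

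$$
\|D_u\|\lesssim\frac{\log^2n}{\sqrt n}+\sum_{j=1}^J\left(\sqrt{\frac{4^j(2^{-j}+\Delta(u))}n}+\frac{4^j}n\right)\lesssim n^{-1/3}+\sqrt{n^{-1/3}\Delta(u)}.
$$

Comparing $\hat u$ with $u^*$ gives $\Delta(\hat u)\lesssim n^{-1/3}+\sqrt{n^{-1/3}\Delta(\hat u)}$. Hence $\Delta(\hat u)\lesssim n^{-1/3}$. ∎
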